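\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\OL}{\mathit{OL}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\otsp}{\textsc{oTsp}}
\newcommand{\odarp}{\textsc{oDarp}}

\title{\bf Spatial Locality Below Half the Input Diameter\\ Gives the Optimal Ratio 2 for Nomadic Online TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nomadic online traveling salesman problem with spatial locality: every request appears within a known distance $\Delta$ of the current position of a server. For inputs with two requests at distance $D$, and $\delta=\Delta/D$, Guragain and Sharma gave the competitive ratios $\min\{1+\sqrt2,2+\delta\}$ for one server and $\min\{1+\sqrt2,2+2\delta\}$ for several. We show that on such inputs the optimal deterministic ratio in arbitrary metric is exactly $2$, for every $0<\delta<1/2$ and every number of servers. The algorithm knows only $\Delta$, and on all other inputs it exceeds twice the optimum by at most $2\Delta$. The threshold $1/2$ cannot be raised for one server if the space may have diameter larger than $D$. If the space has known diameter $D$, attained by two requests, we obtain for every $\delta$ the ratios $2.187$ for one server and $2.303$ for several. The ratio $2$ for $\delta<1/2$ extends to dial-a-ride when two pickup points are $D$ apart and ride lengths have a known bound. Running time is not restricted.
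\end{abstract}

\section{Introduction}
In the online traveling salesman problem (\otsp), $k\ge1$ servers start at an origin of a metric space and move with at most unit speed. Requests are released over time, and each is served when a server visits its location. In online dial-a-ride (\odarp), a request has a source and a destination, which one server must visit in this order. The cost of a schedule is the time at which the last request is served. We treat the \emph{nomadic} (open) versions, in which the servers need not return to the origin. An online algorithm $\OL$ learns of a request at its release time, and is compared with an optimal offline schedule $\OPT$.

Guragain and Sharma \cite{GS} introduced the \emph{spatial locality} model, in which each request is released within distance $\Delta$ of an online server. Let $D$ be the diameter and $\delta=\Delta/D$. Their main theorem gives the ratio $\min\{1+\sqrt2,2+\delta\}$ for one server in arbitrary metric. It improves on the model without locality when $\delta<\sqrt2-1$, but exceeds their lower bound of $2$ for every $\delta>0$. This leaves the following question: \emph{does a positive amount of locality suffice to reach the ratio $2$, and if so, how much?}

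The proofs in \cite{GS} take two requests to be at distance $D$. We make this hypothesis explicit and say that such an input \emph{spans} $D$. For these inputs we show that every $\delta<1/2$ suffices. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
{\bf Nomadic problem} & {\bf Guragain and Sharma} & {\bf Here, $\delta<1/2$} & {\bf Here, $\delta\ge1/2$}\\
\midrule
\otsp, $k=1$ & $\min\{1+\sqrt2,\,2+\delta\}$ & $2$ (optimal) & $2.187$\\
\otsp, $k>1$ & $\min\{1+\sqrt2,\,2+2\delta\}$ & $2$ (optimal) & $2.303$\\
\odarp, $k=1$ & $\min\{2.457,\,2+\delta\}$ & $2$ (optimal)$^*$ & $2.187$\\
\odarp, $k>1$ & $\min\{2.457,\,2+2\delta\}$ & $2$ (optimal)$^*$ & --\\
\bottomrule
\end{tabular}
\caption{Deterministic upper bounds for uncapacitated servers, in an arbitrary metric of known diameter $D$, on inputs that span $D$. The entries marked $*$ require two \emph{sources} at distance $D$.}
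\label{tab}
\end{table}

\vspace{2mm}
\noindent{\bf Contributions.}
\begin{itemize}
\item Our main result is an algorithm for \otsp\ in arbitrary metric, with any number of servers, that knows only $\Delta$. It satisfies $\OL\le2\,\OPT$ whenever some request lies farther than $\Delta$ from the origin, and $\OL\le2\,\OPT+2\Delta$ otherwise. Hence it is $2$-competitive on inputs that span $D$, for every $\delta<1/2$. ({\bf Theorems~\ref{thm:main} and~\ref{thm:k}})

\item On inputs that span $D$, no deterministic algorithm has ratio below $2$, for any $\delta$ and $k$. For one server and $\delta>1/2$, the ratio is bounded away from $2$. The latter bound uses a space of diameter larger than $D$, which the main result allows. ({\bf Section~\ref{sec:lower}})

\item For single-server \otsp\ we obtain $\OL\le2\,\OPT+\frac23\Delta$ with no hypothesis on the span. The inequality behind the ratio $2+\delta$ has $\Delta$ in place of $\frac23\Delta$. On the line, for inputs that span $D$, we obtain the ratio $1+O(\delta)$ as $\delta\to0$. The bound of \cite{GS} for the line is never below $5/3$. ({\bf Theorems~\ref{thm:line} and~\ref{thm:additive}})

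\item If the space has known diameter $D$ and the input spans $D$, then for every $\delta$ we obtain the ratio $(3+\sqrt{33})/4<2.187$ for single-server \otsp\ and uncapacitated \odarp. For \otsp\ with several servers we obtain $(1+\sqrt{13})/2<2.303$. ({\bf Theorems~\ref{thm:large}--\ref{thm:k}})

\item The ratio $2$ for $\delta<1/2$ holds for \odarp, with any number of servers of any capacity, if two sources are $D$ apart and a bound on ride lengths is known. ({\bf Sections~\ref{sec:darp} and~\ref{sec:k}})
\end{itemize}

\vspace{2mm}
\noindent{\bf Challenges and Techniques.}
Suppose that the servers leave the origin at time $s$. By locality, a request released at time $t>s$ is within $t-s+\Delta$ of the origin, although the optimum cannot serve it before $t$. So the later requests can be covered from the origin by routes that are shorter than $\OPT$ by $s-\Delta$. We spend this saving on waiting before the next departure.

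The difficulty is to have the servers back at the origin by then. A shortest path between two points of a ball can reach twice its radius, and new requests can be released there. The region containing the requests may therefore double in every phase. We show that the saving also doubles in every phase, and that an initial margin of $2\Delta$ keeps it ahead (Lemma~\ref{lem:home}). The argument never matches online servers to nearby offline servers, so it does not depend on $k$.

\vspace{2mm}
\noindent{\bf Previous Work.}
We begin with \otsp, which was introduced by Ausiello et al.\ \cite{AFLST}. Without locality, the best published upper bound for the nomadic version in arbitrary metric is $1+\sqrt2$ \cite{Lipmann,BS}. The best published lower bound, about $2.04$, is the exact ratio on the line \cite{Bjelde}. Balig\'acs, Disser and Thelen \cite{BDT} give a recent account and obtain $1.75$ on the half-line. Other models restrict the adversary \cite{Blom} or announce requests in advance \cite{JW,AABL}. For nomadic \odarp, the published bounds are about $2.05$ \cite{BDS} and $2.457$ \cite{BDSW}. The closest work to ours is \cite{GS}, and we know of no later improvement in its model.

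We use several earlier ideas. Waiting at the origin and serving batches by uninterrupted closed tours comes from \textsc{Smartstart} \cite{AKR}. What is new in Algorithm~\ref{alg:main} is the departure rule and its analysis. Algorithm~\ref{alg:large} is a variant of \textsc{Lazy} \cite{BDMW,BDSW}. Replanning at each release goes back to \cite{AFLST}. Theorem~\ref{thm:two} adapts the star construction of \cite{AABL,GS}. The last step of Theorem~\ref{thm:half}, a request placed behind the server, is in the style of the lower bounds on the line \cite{Bjelde}.

\section{Model}
\label{sec:model}
Time is continuous. The servers start at the origin $o$ of a metric space $\mathcal M$ in which any two points $x,y$ are joined by a path of length $\dist(x,y)$. We write $|x|=\dist(o,x)$, and $\pos(t)$ for the position of a single online server at time $t$.

An input is a finite sequence of requests $(t,e,d)$, with release time $t$, source $e$ and destination $d$. The points $e$ and $d$ are the \emph{stops} of the request, and $\dist(e,d)$ is its \emph{ride length}. In \otsp\ we have $e=d$. A released request is \emph{outstanding} until it is served. Servers are uncapacitated unless stated otherwise.

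\begin{definition}[{\bf spatial locality} \cite{GS}]
An input has spatial locality $\Delta>0$ for an online algorithm if the source of each request is, at its release time, within distance $\Delta$ of one of the algorithm's servers.
\end{definition}

\begin{definition}[{\bf span}]
An input spans $D$ if two of its stops are at distance at least $D$. We then write $\delta=\Delta/D$.
\end{definition}

All inputs below have spatial locality $\Delta$. The space need not be bounded. Where we need its diameter to be $D$, we say so.

Algorithms are deterministic, know $\Delta$, and must serve every input in finite time. As in \cite{GS}, their computation is not restricted. An algorithm is \emph{$c$-competitive} on a class of inputs if $\OL\le c\cdot\OPT$ for each input in the class. To \emph{replan} is to start a fastest schedule for the outstanding requests from the current positions.

Let $\OPT(t)$ be the optimal offline cost of the requests released by time $t$. This is a nondecreasing, right-continuous step function that can be computed online. At every release time $t$ we have $\OPT(t)\ge t$.

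\section{Lower Bounds}
\label{sec:lower}
The star used in \cite{GS} has $\delta=1/2$. We first extend the lower bound of $2$ to every $\delta$ and $k$.

\begin{theorem}[{\bf lower bound for every locality}]
\label{thm:two}
Let $0<\delta\le1$ and $k\ge1$. There is a space of diameter $D$ in which no deterministic algorithm for nomadic \otsp\ (or \odarp) is better than $2$-competitive on inputs that span $D$.
\end{theorem}
\begin{proof}
Join $o$ to a point $c$ by a segment of length $D-\Delta/2$, and attach infinitely many edges of length $\Delta/2$ at $c$. Distinct leaves of this star are at distance $\Delta$.

Release a request at $o$. Whenever the latest request is served, release another one $\Delta$ further along the segment, or at $c$ if $c$ is closer. Let $t_0$ be the time at which the request at $c$ is served. Choose an integer $n$ and release requests at $kn$ leaves at time $t_0$. The input now spans $D$.

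For $j=1,\dots,n$, at time $t_j=t_0+j\Delta$, release a new request at each of these leaves that was visited during $[t_{j-1},t_j)$. Its visitor is still within distance $\Delta$. A server visits at most one leaf in such an interval, so at most $k$ requests are released at $t_j$. By induction on $j$, each of the $kn$ leaves has a request that is not served before $t_j$. Some server therefore visits $n$ leaves from time $t_n$ on, and $\OL\ge t_0+(2n-1)\Delta$.

Sort the leaves by their last release time and split them into $n$ consecutive groups of size $k$. At most $k(n-j)$ leaves receive a request after $t_j$, so the $j$th group receives none. The offline servers leave $o$ at time $t_0$, traverse the segment, and visit the $j$th group at time $t_j+D$. Thus $\OPT\le t_0+D+n\Delta$, and the ratio of the two bounds tends to $2$ as $n\to\infty$.
\end{proof}

The next bound uses the Urysohn space \cite{Urysohn}. This is a complete metric space with the following property: every extension of the metric of a finite subset to one further point is realized by a point of the space. It is unbounded. Being complete and having midpoints, it has shortest paths.

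\begin{theorem}[{\bf lower bound for $\delta>1/2$}]
\label{thm:half}
Let $1/2<\delta\le1$. In the Urysohn space, every deterministic single-server algorithm for nomadic \otsp\ has ratio at least $2+(2\delta-1)/1000$ on inputs that span $D$.
\end{theorem}
\begin{proof}
Scale so that $D=2$ and $\Delta=2\delta$. Put
\[
\rho=\frac{2\delta-1}{200},\qquad \eta=10\rho\le\frac1{20},\qquad \lambda=1+2\eta\le\Delta .
\]
We construct an input with $\OPT\le5$ and $\OL\ge2\,\OPT+\rho$.

\emph{The first requests.}
At time $1$, release requests at points $a,b$ with $\dist(a,b)=2$, each at distance $1$ from both $o$ and $\pos(1)$. Such points exist because $|\pos(1)|\le1$. The input now spans $D$. Let $p=\pos(1+\eta)$, and name the points so that $\dist(p,a)\le\dist(p,b)$. Note that $\dist(p,a)\ge1-\eta$.

If $\dist(p,a)\ge1-\eta+3\rho$, call $a$ and $b$ the \emph{ends}. This is Case~1.

Otherwise $\dist(p,b)>1+\eta-3\rho$. At time $1+\eta$, release a request at a point $u$ with
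\[
\dist(u,y)=\min\{\eta+\dist(a,y),\ 2+2\rho+\dist(b,y)\}\qquad\text{for } y\in\{o,p,a,b\}.
\]
The right side is positive, $1$-Lipschitz and at least $\dist(a,y)$, so it extends the metric. We have $\dist(u,a)=\eta$, $\dist(u,b)=2+2\rho$ and $1\le\dist(u,p)\le1+3\rho\le\Delta$. Now call $u$ and $b$ the ends.

Let $\tau$ be the first time after $1+\eta$ at which the server visits an end. Call this end $z$ and the other one $q$. The table gives the bound on $\tau$ that follows from the distances to $p$. It also gives an offline route that ends at $z$, its completion time $T$, and a $1$-Lipschitz function $\phi$.
\begin{center}\small
\begin{tabular}{cccccll}
\toprule
Case & $z$ & $\tau\ge$ & route & $T$ & $\phi(x)$ & $\phi(z)$\\
\midrule
1 & $a$ or $b$ & $2+3\rho$ & $o,q,z$ & $3$ & $\dist(x,q)$ & $2$\\
2 & $u$ & $2+\eta$ & $o,b,a,u$ & $3+\eta$ & $\dist(x,b)$ & $2+2\rho$\\
3 & $b$ & $2+2\eta-3\rho$ & $o,a,u,b$ & $3+\eta+2\rho$ & $\min\{\dist(x,a),\dist(x,u)-2\rho\}$ & $2$\\
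\bottomrule
\end{tabular}
\end{center}
In Case~2, if $\tau\le3$, release a second request at $a$ at time $3$. The server is then within $3-\tau+\eta\le1$ of $a$, and the offline route passes $a$ at that moment.

If $\tau\ge T+\lambda$, release nothing more. Then $\OPT\le T$ and $\OL\ge\tau+2\ge2T+\rho$. From now on assume $\tau<T+\lambda$.

\emph{The last request.}
Let $t$ be the first time after $\tau$ at which
\[
\text{(I)}\quad \phi(\pos(t))=1+\rho\qquad\text{or}\qquad\text{(II)}\quad \dist(\pos(t),z)+t-T=\lambda .
\]
Write $x=\pos(t)$, $h=\dist(x,z)$ and $w=t-T$. By continuity, $t$ exists, $h+w\le\lambda$, and $\phi\ge1+\rho$ along the server's path during $[\tau,t]$. In particular, $q$ is still outstanding.

We have $h\le t-\tau=w+T-\tau$. Under (I) we also have $h\ge\phi(z)-1-\rho$. Hence $(h,w)$ is componentwise at least $(1-\rho,2\rho)$, $(1+\rho,\rho)$ and $(1-\rho,4\rho)$ in Cases 1, 2 and 3. Under (II), the bound $T-\tau\le1$ gives $w\ge\eta$. In either event $w>0$, and
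\begin{equation}
h+w\ge1+\rho,\qquad\text{with } h+w\ge1+3\rho\text{ in Case 3.}\label{eq:hw}
\end{equation}

At time $t$, release a request at a point $v$ with $\dist(v,y)=w+\dist(z,y)$ for $y=x$ and for every earlier request $y$. Then $\dist(x,v)=h+w\le\Delta$. Continuing the offline route to $v$ shows that $\OPT=t=T+w\le5$. It remains to show that the server needs at least $T+w+\rho$ more time.

\emph{The remaining time.}
If $x$ is at distance at least $\mu$ from both $q$ and $v$, the server needs at least
\begin{equation}
\mu+\dist(q,z)+w.\label{eq:mu}
\end{equation}
This settles Case~1, with $\mu=1+\rho$.

In Cases 2 and 3, suppose first that no request at $a$ is outstanding. Then the server was within $\eta$ of $z$ at some time in $[3,t]$. In Case~2, this time is $\tau$ if $\tau>3$, and otherwise the time at which the second request at $a$ was served. In Case~3, the server visited $a$ during $[2,\tau]$, so $\tau\ge4$ and we take $\tau$. It follows that $h\le\eta+t-3\le w+3\eta$. Together with $h+w\le\lambda$, this gives $h\le5/8$. Hence $\dist(x,q)\ge\phi(x)\ge11/8>\lambda$, and (II) holds. Now \eqref{eq:mu} with $\mu=\lambda$ gives $3+2\eta+2\rho+w\ge T+w+\rho$.

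Otherwise the server must still visit $a$, $q$ and $v$. The two smallest distances among these points sum to $2+\eta+w$, so every order has at least this length.

In Case~2, reaching $b$ or $v$ first takes at least $1+\rho$, which suffices. The order $a,b,v$ has length at least $4+w$, which also suffices. The order $a,v,b$ takes time $\dist(x,a)+2+\eta+2\rho+2w$, so we need $\dist(x,a)+w\ge1-\rho$. Under (I), we have $\dist(x,a)\ge2-\dist(x,b)=1-\rho$. Under (II), we have $\dist(x,a)+w\ge h-\eta+w=1+\eta$.

In Case~3, reaching $u$ or $v$ first takes at least $1+3\rho$, by the definition of $\phi$ and by \eqref{eq:hw}. Reaching $a$ first takes at least $1+\rho$, and an order that starts at $a$ has length at least $2+\eta+2\rho+w$. In each case the total is at least $3+\eta+3\rho+w=T+w+\rho$.
\end{proof}

\section{Single-server Online TSP}
\label{sec:tsp}
We treat the line first and then prove the main theorem. The last two subsections give bounds that remain useful for $\delta\ge1/2$.

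\subsection{Algorithm on Line Metric}
The server ignores the requests and zigzags at full speed through the points $x_i=(-1)^i\,i\Delta/2$, for $i=0,1,2,\dots$. It reaches $x_i$ at time $i^2\Delta/2$. If the space is an interval containing the origin, the server stays at the point of the interval nearest to this trajectory.

\begin{theorem}[{\bf nomadic \otsp\ on line metric}]
\label{thm:line}
The zigzag satisfies $\sqrt{\OL}\le\sqrt{\OPT}+3\sqrt{\Delta/2}$. For $\delta<2/5$, it is $\bigl(\frac{2+\delta}{2-5\delta}\bigr)^2$-competitive on inputs that span $D$.
\end{theorem}
\begin{proof}
Let the last release occur during the move from $x_{i-1}$ to $x_i$, so that $\OPT\ge(i-1)^2\Delta/2$. Up to that time the server has stayed between $x_{i-1}$ and $x_i$. By locality, all requests lie between $x_{i+1}$ and $x_{i+2}$. Therefore $\OL\le(i+2)^2\Delta/2$, which gives the first claim. If the input spans $D$, then $D\le(2i+3)\Delta/2$, that is, $i-1\ge1/\delta-5/2$. The ratio is at most $(1+\frac3{i-1})^2\le(\frac{2+\delta}{2-5\delta})^2$.
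\end{proof}

\subsection{Algorithm on Arbitrary Metric}
Algorithm~\ref{alg:main} works in phases. Phase $i$ starts when the clock exceeds the current optimum by a margin $g_i$. It serves the batch $B_i$ of requests released since the previous departure, and ignores new ones.

We state and analyze the algorithm for $k$ servers and ride lengths at most a known $\Lambda$, so that Sections~\ref{sec:darp} and~\ref{sec:k} can use the lemmas unchanged. For single-server \otsp, take $k=1$ and $\Lambda=0$. Put $\Gamma=\Delta+\Lambda$. Both stops of a request are within $\Gamma$ of a server at its release time.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $s_0\leftarrow-\infty$; \ $g_1\leftarrow\Delta+\Gamma$
\FOR{$i=1,2,\dots$}
\STATE $s_i\leftarrow$ the first time $t\ge\OPT(t)+g_i$ such that a request has been released in $(s_{i-1},t]$
\STATE wait at $o$ until $s_i$; \ $B_i\leftarrow$ the requests released in $(s_{i-1},s_i]$
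\STATE compute an optimal offline schedule for all requests released by $s_i$, and delete from it the stops of requests outside $B_i$
\STATE each server visits its remaining stops in order, along shortest paths and without waiting, and returns to $o$ along a shortest path
\STATE $g_{i+1}\leftarrow s_i-\Delta$
\ENDFOR
\end{algorithmic}
\caption{Nomadic routing on arbitrary metric with spatial locality $\Delta$}
\label{alg:main}
\end{algorithm}

\vspace{2mm}
\noindent{\bf Analysis of the Algorithm.}
Let $T_i=\OPT(s_i)$, and let $R_i$ be the largest distance from $o$ to a stop of $B_i$. The time $s_i$ is defined without reference to the servers, so we must prove that they are at $o$ by then. We start with the departure times.

\begin{lemma}
\label{lem:times}
For every phase $i$ we have $s_i=T_i+g_i$. Moreover $g_2=T_1+\Gamma$, and for $i\ge2$,
\[
T_i>g_i+\Delta,\qquad s_i>2s_{i-1}-\Delta,\qquad g_{i+1}>2g_i .
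\]
\end{lemma}
\begin{proof}
We use induction, which also gives $g_i>0$. Let $t$ be the last release time in $B_i$. The optimum equals $T_i$ throughout $[t,s_i]$, and $t\le T_i<T_i+g_i\le s_i$. So the condition of Line~3 holds at time $T_i+g_i$, and $s_i=T_i+g_i$. In particular $g_2=T_1+g_1-\Delta=T_1+\Gamma$. For $i\ge2$ we have $T_i\ge t>s_{i-1}=g_i+\Delta$. Substituting this into $s_i=T_i+g_i$ and $g_{i+1}=s_i-\Delta$ gives the other two inequalities.
\end{proof}

\begin{lemma}
\label{lem:phase}
Suppose that the servers are at $o$ at times $s_1,\dots,s_i$. Then:
\begin{itemize}
\item[(a)] all stops of $B_i$ are made by time $2T_1+g_1$ if $i=1$, and by time $2T_i$ if $i\ge2$;
\item[(b)] each server returns to $o$ within time $R_i$ of its last stop;
\item[(c)] the tours of phase $i$ stay within distance $2R_i$ of $o$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $i=1$, each route has length at most $T_1$ up to its last stop, and starts at time $T_1+g_1$.

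Let $i\ge2$, and consider a server with at least one stop. Its first stop is the source $e$ of a request released at some time $t>s_{i-1}$. All servers were at $o$ at time $s_{i-1}$, so locality gives
\[
|e|\le t-s_{i-1}+\Delta=t-g_i .
\]
The corresponding offline server makes this stop at time $t$ or later, and makes the remaining ones by time $T_i$. Up to its last stop, the online route therefore has length at most $(t-g_i)+(T_i-t)=T_i-g_i$. It starts at time $T_i+g_i$.

(b) The last stop is within $R_i$ of $o$.

(c) Each leg joins two points within $R_i$ of $o$, so it has length at most $2R_i$. Every point of the leg is then within $R_i$ of one of its endpoints.
\end{proof}

The next lemma establishes correctness. It compares the growth of the radius with that of the margin.

\begin{lemma}
\label{lem:home}
In every phase $i$, the servers are at $o$ at time $s_i$ and are back at $o$ by time $2s_i-\Delta$. Moreover $R_i+\Gamma\le g_{i+1}$.
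\end{lemma}
\begin{proof}
The servers do not move before $s_1$, so $R_1\le\Gamma$. By Lemma~\ref{lem:phase}, they are back by
\[
2T_1+g_1+\Gamma=2T_1+2g_1-\Delta=2s_1-\Delta .
\]
The optimum visits every stop, so $R_1\le T_1$, and hence $R_1+\Gamma\le g_2$.

Let $i\ge2$ and assume the claims for the earlier phases. The servers are back by $2s_{i-1}-\Delta$, which is before $s_i$ by Lemma~\ref{lem:times}. By Lemma~\ref{lem:phase}(c), they are within $2R_{i-1}$ of $o$ throughout $(s_{i-1},s_i]$. Locality gives $R_i\le2R_{i-1}+\Gamma$. Therefore
\[
R_i+\Gamma\le2(R_{i-1}+\Gamma)\le2g_i<g_{i+1}.
\]
By Lemma~\ref{lem:phase}, the servers are back by $2T_i+R_i\le2T_i+2g_i-\Gamma\le2s_i-\Delta$.
\end{proof}

\begin{lemma}
\label{lem:cost}
Algorithm~\ref{alg:main} serves all requests, with $\OL\le2\,\OPT+2\Delta+\Lambda$. If some source $e$ has $|e|>\Delta$, then $\OL\le2\,\OPT$.
\end{lemma}
\begin{proof}
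The input is finite, so every request belongs to a batch and there is a last phase $n$. We have $T_n=\OPT$. By Lemma~\ref{lem:home}, Lemma~\ref{lem:phase} applies to every phase. If $n=1$, then $\OL\le2T_1+g_1=2\,\OPT+2\Delta+\Lambda$. If $n\ge2$, then $B_n$ is served by time $2T_n$, and the earlier batches by time $s_n=T_n+g_n<2T_n$. A source farther than $\Delta$ from $o$ cannot be released before the servers first move, so it forces $n\ge2$.
\end{proof}

\begin{theorem}[{\bf nomadic \otsp\ on arbitrary metric}]
\label{thm:main}
Algorithm~\ref{alg:main} with $\Lambda=0$ satisfies $\OL\le2\,\OPT$ if some request is farther than $\Delta$ from the origin, and $\OL\le2\,\OPT+2\Delta$ otherwise. For every $0<\delta<1/2$, it is $2$-competitive on inputs that span $D$, and this is optimal among deterministic algorithms.
\end{theorem}
\begin{proof}
Of two requests at distance at least $D>2\Delta$, one is farther than $\Delta$ from $o$. Apply Lemma~\ref{lem:cost} and Theorem~\ref{thm:two}.
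\end{proof}

By Theorem~\ref{thm:half}, the constant $1/2$ in Theorem~\ref{thm:main} cannot be increased.

\subsection{Algorithms with a Smaller Additive Term}
With one server, we can also do better on inputs that stay near the origin.

\begin{lemma}
\label{lem:reverse}
In single-server \otsp, suppose that the server replans at the last release time $t$. Let $0\le\theta\le t$ be such that every request outstanding at $t$ has release time at least $\theta$ or distance at least $\theta$ from $o$. Then $\OL\le2\,\OPT+\Delta-\theta$.
\end{lemma}
\begin{proof}
An optimal trajectory $P$ serves all these requests during $[\theta,\OPT]$. It serves a request released at $t$ at some time $\tau\ge t$, and $P(\tau)$ is within $\Delta$ of $\pos(t)$. The server can go to $P(\tau)$, follow $P$ to its end, and then follow it backward to $P(\theta)$. This finishes by time $t+\Delta+(\OPT-\tau)+(\OPT-\theta)$.
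\end{proof}

With $\theta=0$, this gives the inequality $\OL\le2\,\OPT+\Delta$ of \cite{GS} for plain replanning. We do not use Lemma~3 of \cite{GS}, which places the first outstanding request of the current shortest path from $o$ within $\Delta$ of the server. That statement can fail. On the line with $\Delta=4$, release $-3$ and $4$ at time $0$. Release $-5$ at time $1$, when their server is at $-1$. The shortest path now starts with $4$, which is at distance $5$ from the server.

\begin{theorem}[{\bf nomadic \otsp\ with no hypothesis on the span}]
\label{thm:additive}
Let $R$ be the largest distance from $o$ to a request. On arbitrary metric, each of the following bounds is achieved by a single-server algorithm that knows only $\Delta$:
\begin{itemize}
\item[(a)] $\OL\le2\,\OPT+\frac23\Delta$;
\item[(b)] $\OL\le2\,\OPT+\min\{\Delta,\max\{0,2\Delta-R\}\}$.
\end{itemize}
\end{theorem}
\begin{proof}
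Both algorithms wait at $o$ and then make one closed tour, which ends at some time $f$. They replan at $f$ and at every later release.

(a) Wait until time $\theta=\Delta/3$. Take a shortest closed tour through the requests that are released by then and lie within $\theta$ of $o$. Its length is at most $\OPT+\theta$, so $f\le\OPT+2\theta$. If nothing is released after $f$, then $\OL\le f+\OPT\le2\,\OPT+2\theta$. Otherwise Lemma~\ref{lem:reverse} gives $\OL\le2\,\OPT+\Delta-\theta$.

(b) Run the first phase of Algorithm~\ref{alg:main} with $g_1=\Delta$. It starts at $s=T_1+\Delta$, serves its batch by time $2T_1+\Delta$, and ends at $f\le2s$. If nothing is released after $s$, then $R\le\Delta$ and the bound holds. If something is released after $f$, then Lemma~\ref{lem:reverse} with $\theta=s\ge\Delta$ gives $\OL\le2\,\OPT$.

Otherwise the last release lies in $(s,f]$. As in Lemma~\ref{lem:phase}(a), a route from $o$ of length at most $\OPT-s+\Delta$ covers the requests released after $s$. Hence $\OL\le2\,\OPT+\Delta-(\OPT-s)$. Finally, $\OPT\ge s$, and locality gives $R\le\Delta+\OPT-s$.
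\end{proof}

\subsection{Algorithm for Large Locality}
Suppose now that $\mathcal M$ has known diameter $D$. Algorithm~\ref{alg:large} uses this knowledge and does not use locality. Like \textsc{Lazy} \cite{BDMW,BDSW}, it waits until a multiple of the optimum and abandons a schedule if it can get home in time. It differs in putting a floor $F$ under the optimum, and in switching to replanning once it cannot get home in time. For $1<\alpha\le\sqrt2$, let
\[
F=\frac{2-\alpha}{2(\alpha^2-1)}\,D,\qquad U(t)=\max\{\OPT(t),F\}.
\]

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE wait at $o$ until the first time $s$ with $s\ge\alpha U(s)$
\STATE start an optimal offline schedule for all requests released by $s$, delayed by $s$
\STATE $t\leftarrow$ the first release time after $s$, if there is one
\IF{at time $t$ every server can reach $o$ by time $\alpha U(t)$}
\STATE abandon the schedule, return to $o$ at full speed, and go to Line 1
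\ELSE
\STATE finish the schedule if it is still running; then replan, and do so again at every later release
\ENDIF
\end{algorithmic}
\caption{Nomadic routing on arbitrary metric of known diameter $D$}
\label{alg:large}
\end{algorithm}

\vspace{2mm}
\noindent{\bf Analysis of the Algorithm.}

\begin{lemma}
\label{lem:large}
For \otsp\ with any number of servers, and for \odarp\ with one uncapacitated server, Algorithm~\ref{alg:large} satisfies $\OL\le(1+\alpha)\max\{\OPT,F\}$.
\end{lemma}
\begin{proof}
Line~1 is always entered at a time $t_0\le\alpha U(t_0)$. Since $U$ is a nondecreasing, right-continuous step function, every start time satisfies $s=\alpha U(s)$.

Consider the last start $s$, and write $U=U(s)$. Its schedule is completed by time $(1+\alpha)U$ and serves all requests released by $s$. In \odarp\ this includes requests already on board, because the schedule visits their destinations. If nothing is released after $s$, we are done.

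Otherwise the test in Line~4 fails at the next release time $t$. The servers are then within $t-s$ of $o$, so $2t-s>\alpha U(t)\ge\alpha t$. Thus $t>\alpha U/(2-\alpha)$. Using $U\ge F$ and $\alpha^2\le2$, we get
\begin{equation}
(1+\alpha)(t-U)\ge\frac{2(\alpha^2-1)}{2-\alpha}F=D,
\qquad
\alpha t\ge\frac{\alpha^2}{2(\alpha^2-1)}D\ge D.\label{eq:large}
\end{equation}

Let $t'$ be the last time of replanning. Every request outstanding then was released at time $t$ or later. Each server can move to the position that the corresponding offline server has at time $t$, and follow it from there. Hence
\[
\OL\le t'+D+\OPT-t .
\]
If $t'$ is the end of the schedule, then $t'\le(1+\alpha)U$, and the first inequality of \eqref{eq:large} gives $\OL\le\OPT+\alpha t$. Otherwise $t'$ is a release time, so $t'\le\OPT$, and the second inequality gives $\OL\le2\,\OPT+(\alpha-1)t$. Both bounds are at most $(1+\alpha)\OPT$, since $t\le\OPT$.
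\end{proof}

\begin{theorem}[{\bf nomadic \otsp\ for every locality}]
\label{thm:large}
In a space of known diameter $D$, Algorithm~\ref{alg:large} with one server and $\alpha=(\sqrt{33}-1)/4$ is $(3+\sqrt{33})/4$-competitive on inputs that span $D$.
\end{theorem}
\begin{proof}
Here $2\alpha^2+\alpha=4$, so $F=D$. A single server must travel between two stops at distance $D$, so $\OPT\ge F$. Apply Lemma~\ref{lem:large}.
\end{proof}

\section{Single-server Online DARP}
\label{sec:darp}
As in \cite{GS}, locality constrains only the sources. In a space of known diameter $D$, one can always take $\Lambda=D$.

\begin{theorem}[{\bf nomadic \odarp\ on arbitrary metric}]
\label{thm:darp}
\leavevmode
\begin{itemize}
\item[(a)] Let ride lengths have a known bound $\Lambda$, and let $0<\delta<1/2$. For a server of any capacity, Algorithm~\ref{alg:main} is $2$-competitive on inputs with two sources at distance at least $D$. This is optimal among deterministic algorithms.
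\item[(b)] In a space of known diameter $D$, for every $\delta$, Algorithm~\ref{alg:large} with an uncapacitated server and $\alpha=(\sqrt{33}-1)/4$ is $(3+\sqrt{33})/4$-competitive on inputs that span $D$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The server starts every phase empty. Deleting requests from a schedule does not increase its load, so the tours respect the capacity. One of the two sources is farther than $\Delta$ from $o$, and Lemma~\ref{lem:cost} applies. The inputs of Theorem~\ref{thm:two} give optimality.

(b) As in Theorem~\ref{thm:large}, we have $\OPT\ge D=F$, and Lemma~\ref{lem:large} applies.
\end{proof}

Part (a) does not cover inputs that span $D$ only through a destination. Such an input may consist of a single batch.

\section{$k>1$ Server Extensions}
\label{sec:k}
Lemmas~\ref{lem:times}--\ref{lem:cost} were proved for every $k$, and so was Lemma~\ref{lem:large} for \otsp.

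\begin{theorem}[{\bf arbitrary metric with $k>1$ servers}]
\label{thm:k}
\leavevmode
\begin{itemize}
\item[(a)] Theorems~\ref{thm:main} and~\ref{thm:darp}(a), including optimality, hold for every number of servers.
\item[(b)] In a space of known diameter $D$, for every $\delta$ and $k$, Algorithm~\ref{alg:large} with $\alpha=(\sqrt{13}-1)/2$ is $(1+\sqrt{13})/2$-competitive for nomadic \otsp\ on inputs that span $D$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Lemma~\ref{lem:cost} and Theorem~\ref{thm:two} hold for every $k$, and the capacity argument applies to each server.

(b) Here $\alpha^2+\alpha=3$, so $F=D/2$. Of two requests at distance $D$, one is at least $D/2$ from $o$, so $\OPT\ge F$. Apply Lemma~\ref{lem:large}.
\end{proof}

\section{Concluding Remarks}
On inputs that span $D$, nomadic \otsp\ in arbitrary metric has deterministic competitive ratio exactly $2$ for all $0<\delta<1/2$ and all $k$. This range contains every $\delta$ for which the arbitrary-metric bounds of \cite{GS} gain from locality.

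Several cases remain open. We do not settle $\delta=1/2$. Theorem~\ref{thm:half} uses a space of diameter larger than $D$. When the diameter is exactly $D$ and $\delta\ge1/2$, we only know that the single-server ratio lies between $2$ and $2.187$. The best constant $c$ in a single-server bound $\OL\le2\,\OPT+c\Delta$ is positive by Theorem~\ref{thm:half} and at most $2/3$ by Theorem~\ref{thm:additive}. Finally, we do not know whether \odarp\ has ratio $2$ for small $\delta$ when the input spans $D$ only through a destination.

\end{document}
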